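\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tO}{\tilde\Omega}

\title{A Complete Graphical Criterion for Regression Formulas and Unbiased Estimation in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
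We determine which causal effects in a Gaussian linear structural equation model with hidden confounders can be computed by adding and multiplying the outputs of ordinary regressions. The variables may be vectors, and a formula must work whatever their dimensions. Our graphical condition is necessary and sufficient, and covers edge coefficients, total effects, path-specific effects and the removal of any set of directed edges. We then show that regression is complete for unbiased estimation: an effect has an unbiased estimator of any kind in every dimension if and only if it has a regression formula. The same condition decides whether the average effect over $m$ small heterogeneous studies can be estimated with mean squared error $O(1/m)$. If it fails, then in all sufficiently large dimensions this error is at least of order $m^{-1+\kappa}$ for some $\kappa>0$, and no bounded confidence set has exact coverage. These failures occur even in globally identifiable models, for effects that do-calculus identifies.
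\end{abstract}

\section{Introduction}

Since the path analysis of \citet{wright}, causal effects have mostly been estimated by regression. The theory of causal graphs \citep{pearl} identifies many effects that no regression coefficient represents. It says much less about whether these effects can be estimated with the guarantees that least squares provides.

\citet{yao} characterised the edge coefficients and total effects that equal one regression coefficient, and used them to identify the result of removing an edge. They also noticed that products of regression coefficients reach further. This leaves two questions. Which effects can be obtained by combining regressions? And does the boundary of this class have a statistical meaning, or could another method do equally well beyond it? We answer both.

\subsection{Linear Structural Equation Models}

Let $G$ be an acyclic directed mixed graph (ADMG) with vertex set $V$. Each vertex $v$ carries a random vector $X_v\in\R^{d_v}$, and we call $d=(d_v)$ the \emph{dimension}. A vertex may thus stand for a group of measurements, as in the cluster graphs of \citet{anand}. The model is
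\[
X_v=\sum_{u\in\pa(v)}\Lambda_{uv}^TX_u+\epsilon_v,\qquad \epsilon\sim N(0,\Omega).
\]
The block $\Lambda_{uv}$ vanishes unless $u\to v$. The matrix $\Omega$ is positive definite, and $\Omega_{uv}$ vanishes unless $u=v$ or $u\leftrightarrow v$. We write $\Theta_d(G)$ for the set of such parameters $p=(\Lambda,\Omega)$. The covariance matrix of $X$ is
\[
\Sigma=\phi(p)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\]

For a directed path $\pi$, let $\Lambda_\pi$ be the ordered product of the blocks of $\Lambda$ along it.

\begin{dfn}
A \emph{path effect} of $x$ on $y\neq x$ is a matrix $\theta=\sum_\pi\alpha_\pi\Lambda_\pi$. The sum is over the directed paths from $x$ to $y$, and the \emph{weights} $\alpha_\pi$ are fixed real numbers. We write $\theta_{11}$ for the top left entry of $\theta$.
\end{dfn}

Edge coefficients, total effects, controlled direct effects and path-specific effects are path effects with weights in $\{0,1\}$.

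\subsection{Identification by Regression}

Complete criteria for identification by one adjustment are given by \citet{svr} and \citet{perkovic}. For an edge $a\to b$, the criterion of \citet{yao} is
\begin{equation}\label{eq:single}
a\notin D\cup\pa(D\setminus\{b\}),
\end{equation}
where $D$ is the district of $b$ among its ancestors. We allow any number of regressions.

\begin{dfn}
A \emph{regression formula} is an expression built by sums, products and real multiples from identity matrices, blocks of $\Sigma$, and blocks of $(\Sigma_{AA})^{-1}$ for $A\subseteq V$. A matrix depending on the parameters is \emph{regression computable} if each of its blocks is given by a single regression formula on $\Theta_d(G)$ for all $d$.
\end{dfn}

Let $\beta_{uv\cdot S}$ be the coefficient of $X_u$ when $X_v$ is regressed on $X_u$ and $X_S$. By block inversion, regression formulas are exactly the polynomials in these coefficients, their transposes, the residual covariances and their inverses. The regressors are always observed variables, and never estimated residuals.

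We attach to each vertex $b$ a set $K(b)$, computable in polynomial time, and show that these sets decide which path effects are regression computable. For an edge coefficient, the answer is \eqref{eq:single} with $K(b)$ in place of $D$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=6mm,inner sep=0.5mm},>=stealth]
\node[rv] (1) at (0,0) {1};
\node[rv] (2) at (1.4,0) {2};
\node[rv] (3) at (2.8,0) {3};
\node[rv] (4) at (4.2,0) {4};
\foreach \a/\b in {1/2,2/3,3/4} \draw[->,very thick,blue] (\a)--(\b);
\draw[->,very thick,blue] (2) to[bend right] (4);
\draw[<->,very thick,red] (1) to[bend left] (3);
\draw[<->,very thick,red] (1) to[bend left=42] (4);
\node[rv] (a) at (6.6,0.7) {1};
\node[rv] (e) at (6.6,-0.7) {$1'$};
\node[rv] (b) at (8,0) {2};
\node[rv] (c) at (9.4,0) {3};
\node[rv] (d) at (10.8,0) {4};
\foreach \a/\b in {a/b,e/b,b/c,c/d} \draw[->,very thick,blue] (\a)--(\b);
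\draw[->,very thick,blue] (b) to[bend right] (d);
\draw[<->,very thick,red] (a)--(e);
\draw[<->,very thick,red] (a) to[bend left] (c);
\draw[<->,very thick,red] (e) to[bend right=40] (d);
\end{tikzpicture}
\caption{The coefficient $\Lambda_{34}$ is identifiable in both graphs, but regression computable only on the right.}
\label{fig}
\end{figure}

\begin{ex}\label{ex:intro}
Both graphs in Figure \ref{fig} are globally identifiable by the criterion of \citet{dfs}. In both, do-calculus identifies the joint effect of $X_2$ and $X_3$ on $X_4$ \citep{sp}, and the edge $3\to4$ violates \eqref{eq:single}. We shall find a regression formula for $\Lambda_{34}$ in the right-hand graph. In the left-hand graph it has no unbiased estimator at any sample size, even when all variables are scalar.
\end{ex}

\subsection{Unbiased Estimation}

Least squares is unbiased for back-door and front-door effects \citep{gupta}. For more elaborate identifying formulas, small-sample bias has been studied by \citet{helske}. In instrumental variable models there are no unbiased estimators \citep{hirano} and no almost surely bounded confidence sets \citep{gleser,dufour}, although a known first-stage sign and reduced-form variance restore unbiasedness \citep{andrews}. These impossibility results come from parameter values at which identification fails, so they do not apply to Example \ref{ex:intro}.

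Bias matters most when many estimates are averaged. Suppose that $m$ independent studies, such as sites or panel units, each contribute $n$ independent observations of $X$. Each study has its own parameter, drawn from an unknown distribution $\mu$ on a known closed ball $\Theta_0\subset\Theta_d(G)$ of positive radius. The minimax risk for the average effect is
\begin{equation}\label{eq:risk}
R_m=\inf_{\hat\theta}\,\sup_\mu\ \E\Big\|\hat\theta-\int\theta\,d\mu\Big\|^2,
\end{equation}
which we study for fixed $n$ as $m\to\infty$.

Our main result, Theorem \ref{thm:main}, is a dichotomy. A path effect that satisfies our graphical condition has a regression formula, an unbiased estimator, and $R_m=O(1/m)$ for a suitable $n$. Any other path effect, in all large enough dimensions, has no estimator that is unbiased even on $\Theta_0$, and has $R_m\geq c_nm^{-1+\kappa}$ for every $n$. The exponent $\kappa>0$ does not depend on $n$.

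Several of our tools are classical. Analytic continuation in curved exponential families goes back to \citet{kagan} and \citet{linnik}, and imaginary Gaussian noise is used for unbiased estimation by \citet{stefanski}. The link between unbiased estimation and parametric rates in mixtures appears in \citet{vdv} and \citet{bonhomme}. We use it in the quantitative form of \citet{pw}, who also combine it with complex analysis. The new ingredients are the graphical criterion and the two constructions that prove it sufficient and necessary.

\subsection{Outline of the paper}

Section 2 defines the graphical condition. Section 3 constructs regression formulas when it holds. Section 4 constructs indistinguishable mixtures of complex parameter values when it fails. Section 5 turns these mixtures into lower bounds and proves the main theorem. Section 6 discusses its limitations, and Section 7 applies it to total effects and edge interventions.

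\section{Preliminaries}

\subsection{Graphical Models}

We write $\pa(v)$ and $\an(v)$ for the parents and ancestors of $v$, with $v\in\an(v)$. We also put
\[
N(v)=\{v\}\cup\{u:u\leftrightarrow v\}.
\]
All three extend to sets by taking unions. A set $A$ is \emph{ancestral} if $\an(A)=A$. A \emph{district} is a connected component of the bidirected part of a graph. We fix a topological order, so that $\Lambda$ is strictly upper triangular.

\subsection{Knots}

\begin{dfn}
Let $b\in T\subseteq V$. A non-empty set $S\subseteq T\setminus\{b\}$ is \emph{loose} in $T$ if
\begin{equation}\label{eq:loose}
\an(S)\cap N(S)\cap N(T\setminus S)=\emptyset.
\end{equation}
The set $T$ is a \emph{knot at $b$} if it has no loose subset and each of its vertices has a directed path to $b$ inside $T$.
\end{dfn}

Ancestors and neighbours in \eqref{eq:loose} are taken in the whole graph. So $S$ is loose when no bidirected edge joins it to $T\setminus S$, and no ancestor of $S$ is confounded with both $S$ and $T\setminus S$. Keeping only the first requirement would give the C-trees of \citet{sp}, which are the obstructions to global identifiability \citep{dfs}.

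\begin{dfn}
To \emph{complete} a knot $T$ at $b$ is to add the edge $b\leftrightarrow u$ for each $u\in N(T)\setminus N(b)$. The \emph{completion} $\hat G$ is obtained from $G$ by completing knots until no new edge arises. We write $\hat N$ for neighbourhoods in $\hat G$, and $K(b)$ for the largest knot at $b$ in $\hat G$.
\end{dfn}

This operation, and the substitution in Section 3, are modelled on the maximal arid projection of \citet{ser}.

\begin{lem}\label{lem:K}
The graph $\hat G$ and the sets $K(b)$ are well defined and computable in polynomial time. If $w\in K(b)$, then $\hat N(w)\subseteq\hat N(b)$ and $K(w)\subseteq K(b)$.
\end{lem}

\begin{proof}
In any ADMG, start from $T=\an(b)$. Repeatedly delete a loose subset, or a vertex with no directed path to $b$ inside $T$. If a loose set $S$ met a knot $T'\subseteq T$ at $b$, then $S\cap T'$ would be loose in $T'$. Hence no vertex of a knot is deleted, and the process ends at the largest knot.

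To find a loose set containing a given $w$, start from $S=\{w\}$. Keep adding vertices $u\in T\setminus S$ with $\an(S)\cap N(S)\cap N(u)\neq\emptyset$. Every loose set containing $w$ must contain all of these vertices, and the final set is loose if it omits $b$. So the largest knot can be found in polynomial time.

Adding bidirected edges preserves knots and enlarges neighbourhoods. Any sequence of completions therefore stays inside the end result of any other, so $\hat G$ is unique. It is reached by completing at most $|V|^2$ largest knots.

Let $w\in K(b)$. Completing $K(b)$ adds nothing to $\hat G$, so $\hat N(w)\subseteq\hat N(b)$. In particular $K(b)\subseteq\hat N(b)$, and likewise $K(w)\subseteq\hat N(w)$. Thus $K(b)\cup K(w)$ lies in $\hat N(b)$ and has no loose subset. It is a knot at $b$, so it equals $K(b)$.
\end{proof}

\subsection{Balanced Effects}

\begin{dfn}
An \emph{outline} of a directed path $\pi$ from $x$ to $y$ is a subsequence $x=v_0,v_1,\dots,v_k=y$ of its vertices such that, for each $j\geq1$, we have $v_{j-1}\notin K(v_j)$, while all vertices of $\pi$ strictly between $v_{j-1}$ and $v_j$ lie in $K(v_j)$.
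\end{dfn}

Reading $\pi$ backwards from $y$ shows that it has at most one outline. If it has none, then for some $v\neq x$ on $\pi$ the whole segment from $x$ to $v$ lies in $K(v)$.

\begin{dfn}
A path effect is \emph{balanced} if paths without an outline have weight zero, and paths with the same outline have the same weight.
\end{dfn}

\begin{ex}
In the left-hand graph of Figure \ref{fig}, we have $1\in\an(3)\cap N(3)\cap N(4)$. So $\{3,4\}$ is a knot at $4$, and $\Lambda_{34}$ is not balanced. In the right-hand graph $\{3\}$ is loose in $\{3,4\}$, and every knot is a single vertex. There all path effects are balanced.
\end{ex}

\section{Constructing Regression Formulas}

In this section we work in $\hat G$. This suffices, because $\Theta_d(G)\subseteq\Theta_d(\hat G)$.

\subsection{The Reduced Equations}

For $u\notin K(v)$, let $\tL_{uv}$ be the sum of $\Lambda_\pi$ over the directed paths from $u$ to $v$ whose vertices other than $u$ lie in $K(v)$. Put $\tL_{uv}=0$ for $u\in K(v)$. Substituting the equations of $K(v)\setminus\{v\}$ into the equation of $v$ gives
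\[
X_v=\sum_u\tL_{uv}^TX_u+\tilde\epsilon_v,
\]
where $\tilde\epsilon_v$ is a linear function of $\epsilon_{K(v)}$. Write $\tO=\Cov(\tilde\epsilon)$ and $C=(I-\tL)^{-1}$, so that $X=C^T\tilde\epsilon$.

\begin{lem}\label{lem:zero}
If $u\notin\hat N(v)$, then $\tO_{uv}=0$.
\end{lem}

\begin{proof}
If $\tO_{uv}\ne0$, there are $u'\in K(u)$ and $v'\in K(v)$ with $u'\in\hat N(v')$. Lemma \ref{lem:K} gives $u'\in\hat N(v)$, and then $v\in\hat N(u')\subseteq\hat N(u)$.
\end{proof}

\begin{thm}\label{thm:reduced}
The matrix $\tL$ is regression computable.
\end{thm}

\begin{proof}
We use induction along the topological order, and say computable for regression computable. Fix $b$, put $P=\an(b)\setminus\{b\}$, and assume that the columns of $\tL$ indexed by $P$ are computable. Then for $s,w\in P$ the matrices $\tO_{sw}$ and
\[
\Cov(\tilde\epsilon_s,X_b)=\sum_{v\in P\cup\{b\}}\tO_{sv}C_{vb}
\]
are computable. For an ancestral set $A\subseteq P$, so are the finite sum $C_{AA}=\sum_k(\tL_{AA})^k$ and
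\begin{equation}\label{eq:inv}
(\tO_{AA})^{-1}=C_{AA}(\Sigma_{AA})^{-1}C_{AA}^T.
\end{equation}
Let $T$ consist of $b$ and those $w\in P$ for which $C_{wb}$ is not computable. We show that $T=\{b\}$.

\emph{Step 1: $T$ has no loose subset.} For $s\in P$, the matrix $r_s=\sum_{v\in T}\tO_{sv}C_{vb}$ is computable. Suppose that $S$ is loose in $T$, and put $A=\an(S)\subseteq P$. By \eqref{eq:loose} and Lemma \ref{lem:zero},
\[
\tO_{sS}C_{Sb}=
\begin{cases}
r_s,&s\in A\cap\hat N(S),\\
0,&s\in A\setminus\hat N(S).
\end{cases}
\]
So $\tO_{AS}C_{Sb}$ is computable. Multiplying it by the rows $S$ of \eqref{eq:inv} yields $C_{Sb}$, contradicting $S\subseteq T\setminus\{b\}$.

\emph{Step 2: each $w\in T\setminus\{b\}$ lies in $\pa(K(v))\setminus K(v)$ for some $v\in T$.} For $w\in P$ we have
\begin{equation}\label{eq:rec}
C_{wb}=\tL_{wb}+\sum_{v\in P}\tL_{wv}C_{vb}.
\end{equation}
If there were no such $v$, every non-zero term on the right would be computable.

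\emph{Step 3: the set $T^+=\bigcup_{v\in T}K(v)$ is a knot at $b$.} By Step 2, each vertex of $T^+$ has a directed path to $b$ inside $T^+$. Suppose that $S$ is loose in $T^+$. Then no bidirected edge joins $S$ to $T^+\setminus S$. Since $K(v)\subseteq\hat N(v)$, each $K(v)$ with $v\in T$ lies within one of these two sets. So $S\cap T$ is non-empty and loose in $T$, contradicting Step 1.

It follows that $T\subseteq K(b)$. If $T\neq\{b\}$, apply Step 2 to the last vertex $w$ of $T\setminus\{b\}$. The resulting $v$ comes after $w$, so $v=b$ and $w\notin K(b)$, a contradiction. Hence all $C_{wb}$ are computable, and \eqref{eq:rec} gives $\tL_{wb}$.
\end{proof}

The proof is constructive. Let $T$ consist of $b$ and the vertices $w$ for which $C_{wb}$ has not yet been found. Until $T=\{b\}$, the calculation in Step 1 or Step 2 always applies and makes $T$ smaller.

\begin{cor}\label{cor:suff}
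Every balanced path effect is regression computable.
\end{cor}

\begin{proof}
The sum of $\Lambda_\pi$ over the paths with outline $v_0,\dots,v_k$ is $\tL_{v_0v_1}\cdots\tL_{v_{k-1}v_k}$. A balanced effect is a linear combination of such products.
\end{proof}

\begin{ex}
In the right-hand graph of Figure \ref{fig}, we have
\[
\epsilon_1=X_1,\qquad \epsilon_3=X_3-\beta_{23\cdot11'}^TX_2,\qquad Y:=X_4-\beta_{24\cdot11'}^TX_2=\Lambda_{34}^T\epsilon_3+\epsilon_4.
\]
Regressing $Y$ on $\epsilon_3$ would invert the covariance of a residual, which a regression formula need not be able to do. Instead, let $J$ be the matrix \eqref{eq:inv} for $A=\{1,1',2,3\}$. Step 1 gives
\[
\Lambda_{34}=J_{31}\Cov(\epsilon_1,Y)+J_{33}\Cov(\epsilon_3,Y).
\]
\end{ex}

\subsection{Unbiased Estimators}

\begin{lem}\label{lem:unbiased}
For every $d$, a regression formula has an unbiased estimator at some sample size. Its second moment is bounded on compact sets of positive definite $\Sigma$.
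\end{lem}

\begin{proof}
Take a batch of $q=\sum_vd_v+4$ observations, and let $W$ be the sum of their outer products. By the moments of the Wishart distribution, $W/q$ is unbiased for $\Sigma$, and $(q-\sum_{v\in A}d_v-1)(W_{AA})^{-1}$ is unbiased for $(\Sigma_{AA})^{-1}$. Both have finite second moments that are continuous in $\Sigma$. Expand the formula into monomials, and estimate the $j$th factor of each monomial from the $j$th of several independent batches.
\end{proof}

\section{Masking an Effect}

An unbalanced effect may well be identifiable, so we cannot hope to find two real parameters that confuse it. We use complex parameters instead.

\subsection{Complex Parameters}

Let $\HH$ be the set of complex symmetric matrices, of the size required by the context, whose real part is positive definite. This convex set is a form of the Siegel half-space. Each $\Sigma\in\HH$ is invertible, and $\re(\Sigma^{-1})=\Sigma^{-1}(\re\Sigma)\overline{\Sigma}{}^{-1}$ is positive definite. The density of a sample $\mathbf x=(x_1,\dots,x_n)$,
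\[
f_\Sigma(\mathbf x)=\det(2\pi\Sigma)^{-n/2}\exp\Big(-\tfrac12\sum_jx_j^T\Sigma^{-1}x_j\Big),
\]
therefore extends holomorphically to $\Sigma\in\HH$ and remains integrable in $\mathbf x$.

Let $\U_d(G)$ be the set of complex pairs $(\Lambda,\Omega)$ with the zero patterns of $G$, with $\Omega=\Omega^T$, and with $\phi(\Lambda,\Omega)\in\HH$. It is open, and its real points form $\Theta_d(G)$. A \emph{slice} of $\U_d(G)$ is obtained by fixing some free entries of $\Lambda$ at real values.

\begin{lem}\label{lem:conn}
Every slice, including $\U_d(G)$ itself, is connected and contains real points.
\end{lem}

\begin{proof}
Number the scalar coordinates in topological order. The leading $k\times k$ submatrix of $\Sigma$ depends only on those of $\Lambda$ and $\Omega$. The diagonal entry $\omega_{kk}$ enters it only as a summand of $\sigma_{kk}$. By Schur complements, $\re\Sigma$ is positive definite exactly when, for each $k$ in turn, $\re\omega_{kk}$ exceeds a continuous function of $\Lambda$, the off-diagonal part of $\Omega$ and the earlier diagonal entries. A slice is thus homeomorphic to a product of copies of $\mathbb C$ and half-planes. Any real $\Lambda$ with $\Omega=I$ gives a real point.
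\end{proof}

\begin{dfn}
A path effect $\theta$ is \emph{masked} for $(G,d)$ if there is $\Sigma^\circ\in\HH$ with the following property. For each $t\in\R$ there are a slice whose fixed entries force $\theta_{11}=t$, and a compactly supported probability measure $\nu_t$ on that slice, such that
\begin{equation}\label{eq:mask}
\int\Phi(\phi(p))\,d\nu_t(p)=\Phi(\Sigma^\circ)\qquad\text{for every holomorphic }\Phi:\HH\to\mathbb C.
\end{equation}
\end{dfn}

Taking $\Phi(\Sigma)=f_\Sigma(\mathbf x)$ shows that all the mixtures $\nu_t$ give the same density for the sample, although they give different values to the effect.

\begin{ex}\label{ex:mask}
In the left-hand graph of Figure \ref{fig}, take scalar variables with
\begin{gather*}
\lambda_{12}=1,\quad\lambda_{23}=-i,\quad\lambda_{24}=it,\quad\lambda_{34}=t,\\
\omega_{11}=\omega_{22}=\omega_{44}=1,\quad\omega_{33}=0,\quad\omega_{13}=2i,\quad\omega_{14}=-2it.
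\end{gather*}
For every $t$, this gives
\[
\Sigma^\circ=\begin{pmatrix}1&1&i&0\\1&2&0&0\\i&0&2&0\\0&0&0&1\end{pmatrix}\in\HH.
\]
So $\lambda_{34}$ is masked, with each $\nu_t$ a point mass.
\end{ex}

In the completion, real parameters are enough.

\begin{lem}\label{lem:base}
An unbalanced path effect is masked for $\hat G$ in dimension $(2,\dots,2)$.
\end{lem}

\begin{proof}
Suppose first that a path $\pi$ with $\alpha_\pi\neq0$ has no outline. Choose $v\neq x$ on $\pi$ such that the segment from $x$ to $v$ lies in $K(v)$. Run $\pi$ through the first coordinates of its vertices. Give coefficient $s$ to the edge entering $v$ and coefficient $1$ to its other edges, and set the rest of $\Lambda$ to zero. Then $\theta_{11}=\alpha_\pi s$.

Otherwise two paths $\pi,\pi'$ have the same outline and different weights. Exchanging one segment at a time, we may assume that they differ only between two consecutive outline vertices $u$ and $v$. Run $\pi$ through first coordinates, and run the vertices of $\pi'$ strictly between $u$ and $v$ through second coordinates. Give coefficients $s$ and $-s$ to the two edges entering $v$ and coefficient $1$ to the other edges used, and set the rest of $\Lambda$ to zero. Then $\theta_{11}=(\alpha_\pi-\alpha_{\pi'})s$.

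In both cases the parents contribute $sZ$ to the first coordinate of $X_v$, where $Z$ is a signed sum of errors at vertices of $K(v)\setminus\{v\}$. In the second case this holds because $X_u$ cancels. Start with independent standard normal errors, and subtract $sZ$ from the first coordinate of $\epsilon_v$. This respects $\hat G$, since $K(v)\subseteq\hat N(v)$. The resulting $X$ does not depend on $s$, so point masses satisfy \eqref{eq:mask}.
\end{proof}

\subsection{A Parameter Attached to a Knot}

To pass from $\hat G$ back to $G$, we imitate the added bidirected edges using extra coordinates. Throughout this subsection $T$ is a knot at $b$ in an ADMG $G$, and $W=T\setminus\{b\}$ is non-empty. For each $w\in W$, fix a child $w^+\in T$. Let $\mathcal J$ be the set of triples $j=(w_j,u_j,u_j')\in W\times T\times T$ with
\begin{equation}\label{eq:triple}
\an(w_j)\cap N(u_j)\cap N(u_j')\neq\emptyset.
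\end{equation}

\begin{lem}\label{lem:form}
There are real numbers $a_j$ such that, with the convention $z_b=0$, the quadratic form
\[
\sum_{j\in\mathcal J}a_j\,(z_{w_j}-z_{w_j^+})(z_{u_j}-z_{u_j'})
\]
is positive definite on $\R^W$.
\end{lem}

\begin{proof}
If $(w,u,u')\in\mathcal J$ and $w^+\neq b$, then $(w^+,u,u')\in\mathcal J$. By telescoping along $w\to w^+\to\dots\to b$, the span of the displayed products contains $z_w(z_u-z_{u'})$ for every $(w,u,u')\in\mathcal J$.

Suppose that this span contains no positive definite form. By separation, it is orthogonal to a non-zero positive semidefinite matrix. Write that matrix as the Gram matrix of vectors $(q_w)_{w\in W}$, and put $q_b=0$. Then
\[
\langle q_w,q_u-q_{u'}\rangle=0\qquad\text{for all }(w,u,u')\in\mathcal J.
\]
Let $q$ be a longest one of these vectors, and let $S=\{w\in W:q_w=q\}$. Since $S$ is not loose, some triple has $w,u\in S$ and $u'\in T\setminus S$. For this triple $\langle q,q_{u'}\rangle=\|q\|^2$. As $\|q_{u'}\|\leq\|q\|$, we get $q_{u'}=q\neq0$, contradicting $u'\notin S$.
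\end{proof}

\begin{prop}\label{prop:gadget}
There are a dimension $e$, possibly with zero entries, a parameter $(\Lambda^0,\Omega^0)\in\U_e(G)$, and a complex vector $h=(h_v)_{v\in V}$ such that
\begin{enumerate}
\item[(i)] $(I-\Lambda^0)h$ is supported on the vertices $\pa(b)$;
\item[(ii)] $\Omega^0h$ is supported on the vertices $N(b)$;
\item[(iii)] $h_w\neq0$ for every $w\in W$.
\end{enumerate}
\end{prop}

\begin{proof}
Place one \emph{core} coordinate at each $w\in W$. For each $j\in\mathcal J$, choose a vertex $s_j$ in the set \eqref{eq:triple} and a directed path, possibly trivial, from $s_j$ to $w_j$. Place one new coordinate at each vertex of this path, and call these coordinates \emph{wire $j$}.

Let $\Lambda^1$ have entry $1$ from core $w$ to core $w^+$ whenever $w^+\neq b$, entry $1$ from each wire coordinate to the next one on its wire, and zeros elsewhere. Let $\Omega^1$ be zero on the core and the identity on the wires. Between the core and the first coordinate of wire $j$, give it the entries $ia_j(\mathbf e_{u_j}-\mathbf e_{u_j'})$. Here $\mathbf e_w$ is a standard basis vector of $\R^W$, and $\mathbf e_b=0$. All other entries vanish. These matrices have the zero patterns of $G$, because $s_j\in N(u_j)\cap N(u_j')$.

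Let $h^1$ equal $1$ on the core and $0$ on the wires. Then $(I-\Lambda^1)h^1$ is non-zero only at cores $w$ with $w^+=b$. The vector $\Omega^1h^1$ can be non-zero only at the first coordinate of a wire $j$ with $b\in\{u_j,u_j'\}$, and then $s_j\in N(b)$. So (i)--(iii) hold. It remains to move the covariance matrix into $\HH$.

Listing the core before the wires, we have
\[
\Sigma^1=\phi(\Lambda^1,\Omega^1)=\begin{pmatrix}0&iA\\iA^T&B\end{pmatrix},
\]
with $A$ and $B$ real and $B$ positive definite. Every $\xi\in\R^W$ can be written uniquely as $\xi_w=z_w-z_{w^+}$, that is, as the image of $z$ under the core block of $I-\Lambda^1$. The entry of $\xi^TA$ at any coordinate of wire $j$ is then $a_j(z_{u_j}-z_{u_j'})$.

Let $R$ be the wire-by-core matrix with entry $1$ between the last coordinate of wire $j$ and core $w_j$, for each $j$, and zeros elsewhere. Then $\xi^TAR\xi$ is the form of Lemma \ref{lem:form}, so $AR+R^TA^T$ is positive definite. For $\eta>0$, put
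\[
g=\begin{pmatrix}I&0\\-i\eta R&I\end{pmatrix},\qquad
\Lambda^0=g^{-1}\Lambda^1g,\qquad\Omega^0=g^T\Omega^1g,\qquad h=g^{-1}h^1.
\]
Wire $j$ ends at $w_j$, so $g$ mixes only coordinates at the same vertex. The zero patterns and (i)--(iii) are therefore preserved. Finally $\phi(\Lambda^0,\Omega^0)=g^T\Sigma^1g$ has real part
\[
\begin{pmatrix}\eta(AR+R^TA^T)-\eta^2R^TBR&0\\0&B\end{pmatrix},
\]
which is positive definite for small $\eta$.
\end{proof}

\subsection{Removing the Added Edges}

\begin{prop}\label{prop:transfer}
Let $G'$ be obtained from $G$ by completing one knot. If $\theta$ is masked for $(G',d)$, then it is masked for $(G,d')$ for some $d'$.
\end{prop}

\begin{proof}
Let the knot be $T\neq\{b\}$ at $b$, and take neighbourhoods in $G$. Form the direct sum of $d_b$ copies of the parameter in Proposition \ref{prop:gadget}. Call it $(\Lambda^0,\Omega^0)$ again, with covariance $\Sigma^0\in\HH$. The copies of $h$ form the $d_b$ columns of a matrix $H$. By (iii), each block $H_w$ with $w\in T\setminus\{b\}$ has a left inverse $H_w^-$. We append these new coordinates to the old ones, vertex by vertex, to obtain $d'$. Let $E$ be the matrix that selects the old coordinates of $b$ from all old coordinates.

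Let $p=(\Lambda,\Omega)\in\U_d(G')$. For each $u\in N(T)\setminus N(b)$, fix $w\in T\setminus\{b\}$ with $u\in N(w)$, and put $\Xi_{uw}=\Omega_{ub}H_w^-$. Set all other blocks of the old-by-new matrix $\Xi$ to zero. For complex $\delta\neq0$, define $p_\delta=(\Lambda_\delta,\Omega_\delta)$ by
\[
I-\Lambda_\delta=LU,\qquad
\Omega_\delta=U^T\begin{pmatrix}\Omega&\delta\Xi\\\delta\Xi^T&\Omega^0\end{pmatrix}U,
\]
where
\[
L=\begin{pmatrix}I-\Lambda&0\\0&I-\Lambda^0\end{pmatrix},\qquad
U=\begin{pmatrix}I&0\\-\delta^{-1}HE&I\end{pmatrix}.
\]

We check that $p_\delta$ has the zero patterns of $G$. First,
\[
\Lambda_\delta=\begin{pmatrix}\Lambda&0\\\delta^{-1}(I-\Lambda^0)HE&\Lambda^0\end{pmatrix},
\]
and by (i) the lower left block uses only edges into $b$. The upper left block of $\Omega_\delta$ is
\[
\Omega-\Xi HE-(\Xi HE)^T+\delta^{-2}E^TH^T\Omega^0HE.
\]
The two middle terms cancel exactly the blocks of $\Omega$ on the added edges, and the last term is confined to the block $(b,b)$. The lower left block is $\delta\Xi^T-\delta^{-1}\Omega^0HE$, which is allowed by the choice of $\Xi$ and by (ii). The lower right block is $\Omega^0$.

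The factor $U$ cancels from the covariance, leaving
\[
\phi(p_\delta)=L^{-T}\begin{pmatrix}\Omega&\delta\Xi\\\delta\Xi^T&\Omega^0\end{pmatrix}L^{-1}.
\]
The right side is affine in $\delta$, and equals $\phi(p)\oplus\Sigma^0\in\HH$ at $\delta=0$. Fix $t$. By compactness, there is $\rho>0$ such that it lies in $\HH$ for all $|\delta|\leq\rho$ and all $p$ in the support of $\nu_t$.

Let $\nu_t'$ be the law of $p_\delta$ when $p\sim\nu_t$ and, independently, $\delta$ is uniform on the circle $|\delta|=\rho$. This measure has compact support in $\U_{d'}(G)$. For holomorphic $\Phi$, the mean value property and \eqref{eq:mask} give
\[
\int\Phi\circ\phi\,d\nu_t'=\int\Phi(\phi(p)\oplus\Sigma^0)\,d\nu_t(p)=\Phi(\Sigma^\circ\oplus\Sigma^0).
\]
For the new slice, keep the entries fixed by the old one, and fix all coefficients from old to new coordinates at zero. This slice contains the support of $\nu_t'$. On it, a path starting at an old coordinate never reaches a new one, so $\theta_{11}=t$.
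\end{proof}

\begin{thm}\label{thm:mask}
If $\theta$ is not balanced, there is $d^0$ such that $\theta$ is masked for $(G,d)$ whenever $d\geq d^0$ coordinatewise.
\end{thm}

\begin{proof}
Start with Lemma \ref{lem:base}, and apply Proposition \ref{prop:transfer} backwards along a sequence of completions from $G$ to $\hat G$. This gives $d^0$. For larger $d$, append independent standard normal coordinates whose coefficients are fixed at zero.
\end{proof}

\section{Effect on Estimation}

In Sections 5.1--5.3, $\theta$ is masked for $(G,d)$. We fix a closed ball $\Theta_0\subset\Theta_d(G)$ with centre $p_0=(\Lambda_0,\Omega_0)$, covariance $\Sigma_0=\phi(p_0)$ and uniform distribution $\mu_0$. Positive constants $c_n$ and $C_n$ may depend on $n$ and may change from line to line.

\subsection{Bias}

We need a standard fact on the propagation of smallness.

\begin{lem}\label{lem:two}
Let $O\subseteq\mathbb C^k$ be open and connected, let $B\subset O\cap\R^k$ be a closed real ball, and let $P\subset O$ be compact. There are a compact $P'\subset O$, a constant $C$ and $\kappa\in(0,1)$ such that every holomorphic $g$ on $O$ satisfies
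\[
\sup_P|g|\leq C\Big(\int_B|g|\Big)^{\kappa}\Big(\sup_{P'}|g|\Big)^{1-\kappa}.
\]
\end{lem}

\begin{proof}
Let $P'$ be the closure of a connected, relatively compact neighbourhood of $B\cup P$, and normalise so that $\sup_{P'}|g|=1$. Cauchy's estimates bound the gradient of $g$ on $B$, so $\sup_B|g|\leq C(\int_B|g|)^{1/(k+1)}$.

We use the following case of the two-constants theorem \citep[Section 4.3]{ransford}. Suppose that a holomorphic function on a disc is bounded by $1$, and by $\varepsilon$ on a given segment inside it. Then on a given compact subset it is bounded by $\varepsilon^a$, where $a>0$ depends only on these sets. Applied in each variable in turn, this carries our bound from a real cube in $B$ to a complex polydisc. Finitely many further applications, along overlapping polydiscs in $P'$, cover $P$.
\end{proof}

\begin{prop}\label{prop:bias}
There are a ball $B\subseteq\Theta_0$ and $\kappa\in(0,1)$, independent of $n$, such that every estimator $Y$ based on $n$ observations with $\E_{p_0}|Y|<\infty$ satisfies
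\[
\Big(\int_B|\E_pY-\theta_{11}(p)|\,d\mu_0(p)\Big)^{\kappa}\big(1+\E_{p_0}|Y|\big)^{1-\kappa}\geq c_n.
\]
In particular, no estimator of $\theta_{11}$ is unbiased on $\Theta_0$.
\end{prop}

\begin{proof}
A randomised estimator may be replaced by its conditional mean given the data. Let
\[
O=\{p\in\U_d(G):\re(\phi(p)^{-1})\succ\Sigma_0^{-1}\}.
\]
The scaling $(\Lambda,\Omega)\mapsto(\Lambda,s\Omega)$ maps $O$ into itself for $0<s\leq1$. For small $s$, it maps any given compact subset of $\U_d(G)$ into $O$. Hence $O$ is connected, by Lemma \ref{lem:conn}. It contains $(\Lambda_0,s\Omega_0)$ for $0<s<1$, so it contains a real ball $B\subseteq\Theta_0$.

On each compact subset of $O$ we have $|f_{\phi(p)}|\leq C_nf_{\Sigma_0}$. Therefore
\[
g(p)=\int Y(\mathbf x)f_{\phi(p)}(\mathbf x)\,d\mathbf x-\theta_{11}(p)
\]
is holomorphic on $O$, and is bounded on each compact subset by $C_n(1+\E_{p_0}|Y|)$.

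Scaling leaves $\theta$ unchanged and preserves \eqref{eq:mask}, with $s\Sigma^\circ$ in place of $\Sigma^\circ$. We may thus assume that $\nu_0$ and $\nu_1$ are supported on a compact set $P\subset O$. They give the same mixture density, so Fubini's theorem yields $\int g\,d\nu_0-\int g\,d\nu_1=1$. Hence $\sup_P|g|\geq1/2$. Now apply Lemma \ref{lem:two}, noting that $O$, $B$ and $P$ do not depend on $n$.
\end{proof}

\subsection{Averaging over Studies}

\begin{prop}\label{prop:pool}
With $\kappa$ as in Proposition \ref{prop:bias}, we have $R_m\geq c_nm^{-1+\kappa}$ for all $n$ and $m$.
\end{prop}

\begin{proof}
Let $Q_0$ be the law of the data of one study when $p\sim\mu_0$. Define a seminorm on $L^1(\mu_0)$ by
\[
\|g\|_*=\inf\Big\{\int|g(p)-a-\E_pY|\,d\mu_0(p)+m^{-1/2}\|Y\|_{L^2(Q_0)}\ :\ a\in\R,\ Y\in L^2(Q_0)\Big\},
\]
and put $r=\|\theta_{11}\|_*$.

We first bound $r$ from below. The parameters with $\phi(p)\succ\Sigma_0$ have positive $\mu_0$-measure, so the density of $Q_0$ is at least $c_nf_{\Sigma_0}$. Given $r'>r$, choose $a$ and $Y$ that make the expression in braces smaller than $r'$. Then $\E_{Q_0}|Y|\leq r'\sqrt m$ and $|a|\leq\int|\theta_{11}|\,d\mu_0+2r'\sqrt m$. Applying Proposition \ref{prop:bias} to $a+Y$ and letting $r'\downarrow r$ gives
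\[
r^\kappa(1+r\sqrt m)^{1-\kappa}\geq c_n.
\]
Whether or not $r\sqrt m\leq1$, this implies $r\geq c_nm^{-(1-\kappa)/2}$.

By the Hahn--Banach theorem, some linear functional bounded by $\|\cdot\|_*$ takes the value $r$ at $\theta_{11}$. It is also bounded by the $L^1$ norm, so it has the form $g\mapsto\int g\ell\,d\mu_0$ with $|\ell|\leq1$. The definition of $\|\cdot\|_*$ gives
\[
\int\ell\,d\mu_0=0,\qquad\Big|\int\ell(p)\,\E_pY\,d\mu_0(p)\Big|\leq m^{-1/2}\|Y\|_{L^2(Q_0)}\quad\text{for all }Y.
\]
Thus $\mu_1=(1+\ell)\mu_0$ is a probability measure on $\Theta_0$. Its average of $\theta_{11}$ exceeds that of $\mu_0$ by $r$, and its one-study law $Q_1$ satisfies $\chi^2(Q_1,Q_0)\leq1/m$.

For $m$ studies the $\chi^2$ divergence is at most $(1+1/m)^m-1<4$. Suppose that an estimator has mean squared error at most $\tau^2$ under both $\mu_0$ and $\mu_1$. By the Cauchy--Schwarz inequality its two means differ by at most $2\tau$, and each of its biases is at most $\tau$. So $r\leq4\tau$, and $R_m\geq r^2/16$.
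\end{proof}

\subsection{Exact Confidence Sets}

\begin{prop}\label{prop:ci}
Suppose that a confidence set for $\theta_{11}$, possibly randomised, has the same coverage probability $\gamma>0$ at every $p\in\Theta_d(G)$. Then it is unbounded above with positive probability.
\end{prop}

\begin{proof}
Let $\psi_t(\mathbf x)$ be the conditional probability that the set contains $t$. The function $p\mapsto\int\psi_tf_{\phi(p)}\,d\mathbf x$ is holomorphic on the slice that carries $\nu_t$, and equals $\gamma$ at its real points. By Lemma \ref{lem:conn} and the identity theorem, it equals $\gamma$ on the whole slice. Integrating against $\nu_t$ gives
\[
\int\psi_t(\mathbf x)f_{\Sigma^\circ}(\mathbf x)\,d\mathbf x=\gamma\qquad\text{for all }t\in\R.
\]
If the set were almost surely bounded above, then $\psi_t\to0$ almost everywhere as $t\to\infty$ through the integers. Since $f_{\Sigma^\circ}$ is integrable, dominated convergence would give $\gamma=0$.
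\end{proof}

Applied to the set $(-\infty,Y]$, this also excludes estimators with $\Pr_p(Y\geq\theta_{11})=1/2$ for all $p$.

\subsection{The Main Theorem}

\begin{thm}\label{thm:main}
For a path effect $\theta$ in an ADMG $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\theta$ is balanced.
\item[(b)] $\theta$ is regression computable.
\item[(c)] For every $d$, there is a sample size at which $\theta$ has an estimator that is unbiased on $\Theta_d(G)$.
\item[(d)] For every $d$, there are a study size $n$ and a ball $\Theta_0$ for which the risk \eqref{eq:risk} is $O(1/m)$.
\end{enumerate}
If these conditions hold, then for each $d$ one value of $n$ serves in (d) for all balls. If they fail, there is $d^0$ such that the following hold for all $d\geq d^0$, all balls $\Theta_0$ and all $n$.
\begin{itemize}
\item No estimator of $\theta_{11}$ is unbiased on $\Theta_0$.
\item $R_m\geq c_nm^{-1+\kappa}$, where $\kappa>0$ depends on neither $n$ nor $m$.
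\item No almost surely bounded confidence set for $\theta_{11}$ has constant positive coverage on $\Theta_d(G)$.
\end{itemize}
\end{thm}

\begin{proof}
Corollary \ref{cor:suff} shows that (a) implies (b), and Lemma \ref{lem:unbiased} shows that (b) implies (c). Averaging the estimator of that lemma over the studies shows that (b) implies (d) for every ball. If (a) fails, Theorem \ref{thm:mask} and Propositions \ref{prop:bias}--\ref{prop:ci} give the last three statements. These contradict (c) and (d).
\end{proof}

\section{Limitations}

The graphical condition is sufficient in every dimension, including the scalar case. It is necessary in all sufficiently large dimensions, and we have not tried to minimise $d^0$. Scalar variables are sometimes enough: by Example \ref{ex:mask}, all three negative conclusions hold for them in the left-hand graph of Figure \ref{fig}. In general, however, the qualification cannot be dropped.

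\begin{ex}
Delete $2\to4$ from that graph, which gives the napkin graph. The set $\{3,4\}$ is still a knot. For scalar variables we have $\beta_{23\cdot1}=\lambda_{23}$ and $\beta_{24\cdot1}=\lambda_{23}\lambda_{34}$, and expanding $\Cov(\epsilon_3,\epsilon_4)=0$ gives
\[
\lambda_{34}=\sigma_{33}^{-1}\big(\sigma_{34}-\beta_{23\cdot1}\sigma_{24}+\beta_{24\cdot1}\sigma_{23}\big).
\]
So the scalar effect has an unbiased estimator. The calculation reorders the factors of $\Lambda_{23}^T\Sigma_{23}\Lambda_{34}$, and Theorem \ref{thm:main} shows that nothing can replace this step for general matrices.
\end{ex}

We do not have a graphical criterion for each fixed dimension. Nor do we claim that every balanced effect has an exact bounded confidence set, although a single regression coefficient has its $t$-interval. Conservative intervals, and the usual asymptotics for one large sample, are unaffected by our results. Finally, the estimators of Lemma \ref{lem:unbiased} use normality and are not designed to be efficient.

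\section{Usage of the Criterion}

For the most common targets, balance reduces to a short condition on the sets $K(v)$. By Lemma \ref{lem:K}, each condition below can be checked in polynomial time.

\subsection{Edge Coefficients and Total Effects}

\begin{cor}
The conditions of Theorem \ref{thm:main} hold for
\begin{enumerate}
\item[(i)] the coefficient of an edge $a\to b$ if and only if $a\notin K(b)\cup\pa(K(b)\setminus\{b\})$;
\item[(ii)] the total effect of $x$ on $y$ if and only if $x\notin K(v)$ for all $v\in\an(y)\setminus\{x\}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) The path $a\to b$ has an outline exactly when $a\notin K(b)$. Another path shares this outline exactly when $a$ has a child in $K(b)\setminus\{b\}$.

(ii) All weights equal one, so balance means that every path from $x$ to $y$ has an outline. A path without one supplies a vertex $v\in\an(y)\setminus\{x\}$ with $x\in K(v)$. Conversely, given such a $v$, take a path from $x$ to $v$ inside $K(v)$ and continue it to $y$. Suppose that it has an outline, with $v$ after $v_{j-1}$ and no later than $v_j$. Then Lemma \ref{lem:K} gives $v_{j-1}\in K(v)\subseteq K(v_j)$, a contradiction.
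\end{proof}

\subsection{Removing Directed Edges}

Let $F$ be a set of directed edges, and let $\Lambda^*$ be $\Lambda$ with their coefficients set to zero. As in \citet{yao}, we keep the errors fixed. A data point $X$ then becomes $X^*=M^TX$, with covariance $\Sigma^*=M^T\Sigma M$, where
\[
M=I-(\Lambda-\Lambda^*)(I-\Lambda^*)^{-1}.
\]

\begin{cor}\label{cor:remove}
The following are equivalent.
\begin{enumerate}
\item[(i)] For every $v$, no edge of $F$ has both ends in $K(v)$, and for each $u\notin K(v)$ the set $F$ contains either all or none of the edges from $u$ into $K(v)$.
\item[(ii)] $M$ is regression computable.
\item[(iii)] $\Sigma^*$ is regression computable.
\item[(iv)] For every $d$, $\Sigma^*$ has an unbiased estimator at some sample size.
\end{enumerate}
\end{cor}

\begin{proof}
For $x\neq y$, the block $-M_{xy}$ is a path effect. A path has weight one if its first edge lies in $F$ and no other edge does, and weight zero otherwise.

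Under (i), a path starting with an edge of $F$ has an outline. Only the first edge of each segment of an outline can lie in $F$, and whether it does is determined by the outline. So all these effects are balanced.

Now suppose that (i) fails at $v$. If an edge of $F$ lies inside $K(v)$, continue it to $v$ within $K(v)$, and start the path at its last edge in $F$. This gives a path of weight one with no outline. Otherwise some $u\notin K(v)$ has two edges into $K(v)$, exactly one of which is in $F$. Continuing both to $v$ within $K(v)$ gives two paths with outline $u,v$ and different weights. By Theorem \ref{thm:main}, (i) is therefore equivalent to (ii), and to the existence of an unbiased estimator of $M$ in every dimension.

Clearly (ii) implies (iii), and (iii) implies (iv) by Lemma \ref{lem:unbiased}. Assume (iv). Write $\Sigma=Z^TDZ$, with $Z$ block unit upper triangular and $D$ block diagonal. The blocks of $D$ are residual covariances, and for $u<v$,
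\[
Z_{uv}=D_u^{-1}\Big(\Sigma_{uv}-\sum_{w<u}Z_{wu}^TD_wZ_{wv}\Big).
\]
So $D$, $D^{-1}$, $Z$ and $Z^{-1}$ are regression computable. Since $\Sigma^*=(ZM)^TD(ZM)$, the same recursion expresses $ZM$, and hence $M$, as a polynomial in blocks of $\Sigma^*$ and regression formulas. Estimating the factors from independent batches gives an unbiased estimator of $M$.
\end{proof}

\begin{ex}
The cut-vertex example of \citet[Section 5.2]{yao} has directed edges $1\to2\to3\to4\to5\to6$ and $4\to6$. Its bidirected edges are $1\leftrightarrow3$, $1\leftrightarrow4$, $2\leftrightarrow5$ and $2\leftrightarrow6$. They use products of regression coefficients to remove $1\to2$.

The completion adds $3\leftrightarrow4$ and $5\leftrightarrow6$. We find $K(4)=\{3,4\}$ and $K(6)=\{5,6\}$, and every other $K(v)$ is $\{v\}$. Corollary \ref{cor:remove} now settles all sets of edges at once. Regression formulas can remove $F$ exactly when it avoids $3\to4$ and $5\to6$, and contains both or neither of $4\to5$ and $4\to6$.
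\end{ex}

\section{Conclusion}

We have characterised the path effects and edge removals that can be computed from ordinary regressions in all dimensions. The criterion is read from one completion of the graph. The same effects are exactly those that can be estimated without bias in every dimension, by any method. For path effects, this is also the boundary between parametric and polynomially slower rates when small heterogeneous studies are pooled.

Three questions remain. One is to find a graphical criterion in each fixed dimension. Another is to determine the exact exponent of $R_m$ for unbalanced effects. The last is to decide which balanced effects admit exact bounded confidence sets.

\end{document}
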